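# The Critical Communications Ratio for Non-smooth Learning from Distributed, Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a network must communicate in order to learn from its data streams as well as a machine that sees all the data. Each of $m$ nodes receives $T$ random convex Lipschitz losses, which may be non-smooth and cannot be stored. The links support $\rho\le1$ communication rounds per sample. For high-dimensional problems with long streams, and up to factors polylogarithmic in $m$ alone, the smallest ratio that permits the centralized rate is $m/T$ in Euclidean geometry and $m\log(n)/T$ in Kullback–Leibler (K-L) geometry on the $n$-simplex. These thresholds are the same on every connected graph. They are attained by a multiscale mirror descent method that makes one transmission at a time in the whole network. The converse covers arbitrary streaming schemes, even with unlimited all-to-all messages. It also shows that in K-L geometry, $c\log n$ rounds leave the network no better, order-wise, than a single node.

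## I. Introduction

Many learning tasks are instances of the stochastic optimization problem
$$\min_{x\in X}\psi(x),\qquad \psi(x)=E_\xi[\phi(x,\xi)],\tag{1}$$
where $X\subset\mathbb R^n$ is convex and each loss $\phi(\cdot,\xi)$ is convex and $\mathcal M$-Lipschitz. Given $mT$ independent samples, stochastic mirror descent [2] achieves
$$E[\psi(x)]-\psi^*=O\Big(\mathcal M\sqrt{\Lambda/(mT)}\Big),\tag{2}$$
where $\Lambda=1$ on the Euclidean unit ball and $\Lambda=\log n$ on the simplex. For $mT\ge\Lambda$, no estimator improves on this order, even for linear losses [3]. We call (2) *order-optimum*.

Now suppose that the samples arrive as $m$ simultaneous streams at the nodes of a network, and that the nodes can exchange messages only $\rho$ times per sample. Nokleby and Bajwa [1] introduced this *communications ratio* and asked how small it can be without spoiling the centralized rate. Their sufficient condition is
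$$\rho=\Omega\left(\frac{m^{1/4}\log(mT)}{T^{3/4}\log(1/\lambda_2)}\right),$$
where $\lambda_2$ is the second-largest eigenvalue magnitude of the mixing matrix. It requires the non-smooth part of the objective to vanish as $mT$ grows, and it excludes the K-L divergence. They left open what is possible without these two restrictions.

We remove both restrictions and prove a converse that matches up to factors polylogarithmic in $m$. Up to such factors, the network behaves like a single machine with access to
$$m_{\rm eff}=\min\{m,\;1+\rho T/\Lambda\}\tag{3}$$
of the streams, whatever its topology.

### A. Relationship to Prior Work

Most work on this question gives each node one stochastic gradient per sample. For smooth objectives, mini-batching attains the centralized rate [4]. In that model about $(mT)^{1/4}$ synchronizations are necessary and sufficient [5], and a near-optimal decentralized method is known [6]. For non-smooth objectives in high dimension, one subgradient per sample yields no speedup at all [7]. Nodes must therefore extract more from a sample while they hold it. Our method takes three proximal steps on the sample's loss.

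With such stronger access, Wang, Wang, and Srebro [8] posed the problem of keeping both memory and communication small. Their method stores mini-batches. For *smooth* losses and $m\le T$, streaming variance reduction needs only logarithmically many synchronizations [9], [10].

For non-smooth objectives, primal-dual methods reach accuracy $\epsilon$ in $O(1/\epsilon)$ rounds, with a graph-dependent factor [11], [12]. At the accuracy (2), this amounts to order $\sqrt{mT}$ rounds. Our round count does not depend on $T$ or on the graph.

The round lower bounds of [13], [14] concern stored data and restricted classes of algorithms. Those of [5], [7] concern oracle models. Our converse allows arbitrary computation on the entire loss function.

Several ingredients are borrowed:

- The algorithm uses nested variance reduction [15], the primal-dual view of acceleration [16], and extrapolation [17].
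- Mixtures of Bregman divergences with several delays appear in [12].
- The weighted quadratic used for smoothing is modeled on Sherman's regularizer [18].
- The converse uses parallel chains [19], pointer chasing [20], and polynomial secret sharing [21].

### B. Our Contributions

We obtain the following conditions on $\rho$ for order-optimum convergence.

| Geometry | Sufficient on every connected graph | Necessary even on the complete graph |
|---|---|---|
| Euclidean | $\dfrac{m\log^4m}{T}$ | $\dfrac{m}{T\log^2m}$ |
| K-L | $\dfrac{m\log n\,\log^4m}{T}$ | $\dfrac{m\log n}{T\log^2m}$ |

Under the sufficient conditions, (2) holds with an absolute constant. The necessary conditions hold once $n$ is polynomially large in $T$ and $\log m$ and, in the K-L case, $T\ge m^2\log n$.

In particular, the K-L divergence has a communications cost beyond its statistical cost. It follows that no threshold on $\rho\le1$ depending only on $m$, $T$, and the graph can serve all mirror descent geometries.

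### C. Notation and Organization

We write $c,C$ for positive absolute constants and $[k]=\{1,\dots,k\}$. Logarithms are natural, and squares of vectors are taken coordinatewise. Section II states the model. Section III presents the algorithm, Section IV presents the converse, and Section V concludes. All proofs appear in the appendix.

## II. Problem Formulation

We consider two setups. Each has a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, a Bregman divergence $V$, and a center $z_0$.

- **Euclidean:** $X$ is the unit ball, the norm is $\ell_2$, $V(c,z)=\frac12\|z-c\|_2^2$, $z_0=0$, and $\Lambda=1$.
- **Entropic:** $X$ is the simplex with $n\ge3$, the norm is $\ell_1$, $V(c,z)=\sum_lz_l\log(z_l/c_l)$, $z_0$ is uniform, and $\Lambda=\log n$.

In both, $V$ is convex in each argument and $V(z_0,\cdot)\le\Lambda$ on $X$. Each loss is convex and $\mathcal M$-Lipschitz on $\mathbb R^n$, and integrable in $\xi$. Composite losses are included, with $\mathcal M$ bounding the whole loss.

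### A. Streaming Schemes for Rate-Limited Networks

The network is a known connected graph on $m\ge2$ nodes. In each data-acquisition round $t\in[T]$, every node receives an independent sample. A communication round follows every $1/\rho$ data-acquisition rounds, where $1/\rho\in[T]$. In a communication round, a node may send one vector to each neighbor.

A *streaming scheme with $D$-bit digests* treats samples as follows. Using everything it knows, a node chooses a map from losses to $\{0,1\}^D$. It applies this map to the arriving loss and records the result, after which the sample is lost. Computation and shared randomness are unrestricted. Every scheme whose nodes keep $D$ bits of memory between samples is of this form.

### B. Problem Statement

After $T$ data-acquisition rounds, node $i$ outputs $x_i\in X$. We seek the best worst-case value of $E[\psi(x_i)]-\psi^*$, and the smallest $\rho$ for which it is order-optimum.

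## III. Token-Passing Multiscale Mirror Descent

### A. Preliminaries

By scaling, take $\mathcal M=1$. Define a local norm and a flag $\chi$ by
$$|v|_q^2=\sum_lv_l^2,\ \ \chi=0\quad\text{(Euclidean)};\qquad |v|_q^2=\sum_lq_lv_l^2,\ \ \chi=1\quad\text{(entropic)}.$$
Then $|v|_q\le\|v\|_*$ and $|v|_z^2-|v|_c^2=\chi\langle v^2,z-c\rangle$. In the entropic setup, all weights and prox centers below are strictly positive.

**Lemma 1.** *Let $c,z\in X$ and $\eta>0$.*

*(a) If $\|v\|_*\le2$, then $|v|_z^2\le2|v|_c^2+8V(c,z)$ and $|v|_c^2\le2|v|_z^2+8V(c,z)$.*

*(b) If $\|v\|_*\le\eta$, then $\langle v,c-z\rangle\le\eta V(c,z)+|v|_c^2/\eta$.*

*(c) If $e$ is the mean of $B$ independent copies of a centered vector $v$ with $\|v\|_*\le\eta\sqrt B$, then*
$$E\sup_{z\in X}\big[\langle e,c-z\rangle-\eta V(c,z)\big]\le\frac{2E|v|_c^2}{\eta B}.$$

An *anchor* is a pair $a=(p,q)\in X\times X$. Its smoothed subgradient is
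$$y(a,\xi)=\arg\max_y\Big\{\langle y,p\rangle-\phi^*(y,\xi)-\frac\mu2|y|_q^2\Big\},\tag{4}$$
where $\phi^*$ is the convex conjugate. Computing (4) is a diagonally weighted proximal step on one loss, and $\|y(a,\xi)\|_*\le1$.

### B. Description of the Method

The method runs in epochs. An epoch takes a connected set of $m'=2^{J-1}$ nodes, an integer $b\ge1/\rho$, and a starting point $p_0\in X$. Its parameters are
$$\nu=J+1,\quad U=\lceil\nu^3\Lambda\rceil,\quad S=Um'b,\quad\kappa=\sqrt b,\quad\lambda=2^{12}\kappa,\quad\tau=\frac S{4\nu},\quad\mu=\frac{2\kappa}\tau.$$

List the nodes in depth-first order on a spanning tree. A token makes $U$ laps through this list, and $b$ updates are made at each stop.

At each of $\nu$ levels, we divide the updates $s\in[S]$ into consecutive *blocks*. Before a block $I$ starts, the nodes that will hold the token during $I$ collect a mini-batch for it in parallel.

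| Level $j$ | Block length $\ell_I$ | Nodes | Samples per node | Weight $\lambda_I$ |
|---|---|---|---|---|
| $0$ | $1$ | $1$ | $1$ | $\lambda$ |
| $1\le j<J$ | $2^{j-1}b$ | $2^{j-1}$ | $2^jb$ | $\lambda$ |
| $J$ | $m'b$ | $m'$ | $\nu2^Jb$ | $\nu\lambda$ |

Let $I^-$ and $I^+$ be the previous and next blocks on the level of $I$, and let $I'$ be the block one level up that contains $I$. The total mini-batch size $B_I$ satisfies
$$\frac{\ell_I\ell_{I'}}{B_I}=\kappa^2\ \text{ below level }J,\qquad\frac{\ell_I^2}{B_I}=\frac{\kappa^2}{2\nu}\ \text{ at level }J.\tag{5}$$

Each block has an anchor $a_I=(p_I,c_I)$. Write $y_I=y(a_I,\cdot)$. Set $y_{I^-}=y_I$ for the first block of a level, and $y_{I'}=0$ at level $J$. A sample assigned to a level-$j$ block contributes
$$\zeta_I=y_I-y_{I'}+\gamma_I,\qquad\gamma_I=\mathbf 1_{\{j=0\}}(y_I-y_{I^-})+\frac{\chi\kappa}{\ell_I}\big(y_I^2-y_{I^-}^2\big).\tag{6}$$
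Its digest is $\zeta_I(\xi)$, randomly rounded without bias to multiples of $1/(nT)$. The last term of (6) compensates for the movement of the local norm.

**Algorithm 1 (one epoch).** Give the first block of each level the anchor $a_0=(p_0,z_0)$. For $s=1,\dots,S$:

1. For each block $I$ that starts at $s$, send $a_I,a_{I'},a_{I^-}$ to its nodes. Return to the token the mean $\hat\zeta_I$ of their $B_I$ fresh digests.
2. Compute $a_s=(p_s,z_s)$, where
$$z_s=\arg\min_{z\in X}\sum_{I\ni s}\Big[\langle\hat\zeta_I,z\rangle+\frac{\lambda_I}{\ell_I}V(c_I,z)\Big],\qquad p_s=\frac{z_s+\sum_{I\ni s}(\tau/\ell_I)p_I}{1+\sum_{I\ni s}\tau/\ell_I}.$$
3. For each block $I$ that ends at $s$, set $a_{I^+}=\ell_I^{-1}\sum_{t\in I}a_t$.

Return $\bar p=S^{-1}\sum_sp_s$.

### C. Convergence Analysis

The error of a mini-batch persists throughout its block and is correlated with the updates made there. Giving each level its own anchor provides enough damping to absorb that error.

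**Lemma 2.** *An epoch makes at most one transmission per communication round and lasts at most $60\nu^4\Lambda m'b$ data-acquisition rounds. If this number is at most $T$, then*
$$E[\psi(\bar p)]-\psi^*\le\frac14\big(\psi(p_0)-\psi^*\big)+\frac C{\nu^2m'\sqrt b}.$$

The full method runs epochs whose size and duration double.

**Theorem 1.** *On every connected graph there is a streaming scheme, with $O(n\log(2nT))$-bit digests and $O(\log m)$ vectors of memory per node, such that every node satisfies*
$$E[\psi(x_i)]-\psi^*\le C\mathcal M\sqrt{\frac\Lambda{Tm_-}},\qquad m_-=\min\Big\{m,\ 1+\frac{\rho T}{\Lambda\log^4(2m)}\Big\}.$$

**Corollary 1.** *If $\rho\ge\Lambda m\log^4(2m)/T$, then every node converges at the order-optimum rate, using at most one transmission per round in the whole network.*

### D. Discussion

The topology drops out because all $m'$ nodes take part in a mini-batch only once per lap. The frequent corrections involve short segments of the list, and the segments of one level together span fewer than $2m'$ hops. Since transmissions never overlap, Corollary 1 also applies when links interfere with one another.

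The proximal steps are cheap for common losses. For the hinge loss $(1-\langle\xi,x\rangle)_+$, equation (4) gives $y=-t\xi$, where $t$ is $(1-\langle\xi,p\rangle)/(\mu|\xi|_q^2)$ clipped to $[0,1]$.

## IV. A Converse for Arbitrary Streaming Schemes

In this section, every communication round lets each node learn everything that any other node knows.

### A. Description of the Hard Streams

Fix integers $W,H,k,d$ and a prime $K>N:=WH$. A *cell* is a pair $(w,j)\in[W]\times[H]$, viewed as position $j$ of chain $w$. We use a code $\mathcal C\subseteq\mathbb F_K^N$ indexed by cells, and a partition of $[H]$ into classes.

- **Euclidean:** $k=1$, $H$ is even, $d=N/2$, and $\mathcal C=\mathbb F_K^N$. The classes are the odd and the even positions.
- **Entropic:** $d=\lceil N/10\rceil$, and $\mathcal C$ is a Reed–Solomon code of dimension $d+2$. The classes are singletons. Any $d+2$ cells of a random codeword are independent and uniform, and distinct codewords agree in at most $d+1$ cells.

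The secret $\Theta=(\theta_1,\dots,\theta_k)$ is uniform on $\mathcal C^k$. By convention, $\theta(w,0)=0$ for every codeword. A *vertex* is a sequence of fewer than $k$ codewords. The *true* vertices are $v_r=(\theta_1,\dots,\theta_{r-1})$ for $r\in[k]$.

A sample has a uniformly random *type* $(w,\mathcal J)$, consisting of a chain and a class. It also has a table $\pi(v,j,i)\in\mathbb F_K$, indexed by vertices $v$, positions $j\in\mathcal J$, and $i\in\mathbb F_K$. The entries are fresh, independent, and uniform, except for the *planted* entries
$$\pi\big(v_r,j,\theta_r(w,j-1)\big)=\theta_r(w,j),\qquad r\in[k],\ j\in\mathcal J.\tag{7}$$
A planted entry cannot be recognized without its address, and the table is too large to record. The appendix turns these samples into convex losses.

### B. Analysis

Choose an integer $\bar R>\lfloor\rho T\rfloor$ and put $\Delta=\lceil T/\bar R\rceil$. Cut time into at most $2\bar R$ intervals of length at most $\Delta$, with no communication inside an interval. A node then knows at most the digests from earlier intervals and its own digests from the current one.

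For the analysis, give each node a *state* $(r,A)$, where $A$ consists of an initial segment of each chain. This state *reveals* $\theta_1,\dots,\theta_{r-1}$ and the cells $A$ of $\theta_r$, or all of $\Theta$ if $r>k$. States start at $(1,\emptyset)$ and change by three rules:

- On a sample of type $(w,\mathcal J)$, the first cell of chain $w$ outside $A$ is added if its position lies in $\mathcal J$.
- After an interval, all nodes adopt the largest $r$ and the union of the sets held at that $r$.
- Whenever $|A|\ge d$, the state jumps to $(r+1,\emptyset)$.

States depend only on the types.

Suppose a sample arrives at a node in state $(r,A)$. To *censor* it, replace two groups of planted entries by fresh uniform values: those of $\theta_{r'}$ with $r'>r$, and those of $\theta_r$ with $j\ge2$ and $(w,j-1)\notin A$.

**Lemma 3.** *Suppose all samples are censored. Given the types and what its state reveals, a node's knowledge is independent of $\Theta$. Moreover, censoring changes the joint law of $\Theta$, the types, and the digests by at most $mTkH\sqrt{D/K}$ in total variation.*

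**Lemma 4.** *Suppose $\Delta<d$ and there are at least $e\Delta$ types. For the final state $(r,A)$, the progress $\Pi=(r-1)d+|A|$ satisfies*
$$E[\Pi]\le4\bar RW\min\{H,\ 2+\log m\}.$$

**Theorem 2.** *There are absolute constants $c,C_0>0$ for which the following holds. Let*
$$n\ge\big(2T\log(2mD)\big)^{C_0},\qquad m_+=1+\frac{\rho T\log^2(2m)}\Lambda.$$
*In the entropic setup, assume also that $T\ge\Lambda m_+^2$. For every streaming scheme with $D$-bit digests and every node $i$, some distribution of losses gives*
$$E[\psi(x_i)]-\psi^*\ge c\,\mathcal M\sqrt{\frac\Lambda{Tm_+}}.$$
*In the entropic setup with $\rho T\le c\log n$, the statement holds with $m_+$ replaced by $1$ throughout.*

**Corollary 2.** *Let $D\ge Cn\log(2nT)$, and let $n$ satisfy the condition of Theorem 2. In the entropic setup, let $T\ge m^2\log n$. On every connected graph, the minimax error lies between $c/\log(2m)$ and $C\log^2(2m)$ times*
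$$\mathcal M\sqrt{\Lambda/(Tm_{\rm eff})}.$$
*For $m$ above a constant, order-optimum convergence requires $\rho=\Omega\big(\Lambda m/(T\log^2m)\big)$.*

### C. Discussion

Theorem 2 permits digests of $\exp(n^{c})$ bits. It shows that the logarithmic round counts available for smooth losses [10] cannot extend to non-smooth ones.

The factor $\log n$ arises because the simplex can hold order $\log n$ hard problems in series, each addressed by the solution of the preceding one. Every coordinate spreads a total weight of at most one over these problems. The Lipschitz constant therefore stays at one while the required number of rounds multiplies.

## V. Conclusion

For non-smooth streaming losses, each additional stream's worth of statistical benefit costs about one communication round in Euclidean geometry and about $\log n$ rounds in K-L geometry. This holds on every connected network.

The results have limits. The two bounds on $\rho$ differ by a factor of order $\log^6m$. The algorithm needs proximal steps, and its constants have not been tuned. The converse needs high dimension and, in the K-L case, long streams. It also uses losses too complex to fit in a digest, as any bound that allows unlimited messages must. Structured losses may require fewer rounds.

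## Appendix

Throughout, $\mathcal M=1$.

### A. Proof of Lemma 1

In the Euclidean setup, (a) is trivial, while (b) and (c) follow from Young's inequality. Consider the entropic setup.

For (a), use $z_l\le2c_l+2(\sqrt{z_l}-\sqrt{c_l})^2$, the same inequality with $c$ and $z$ exchanged, and $\sum_l(\sqrt{z_l}-\sqrt{c_l})^2\le V(c,z)$.

The Gibbs variational formula and $\log t\le t-1$ give
$$\sup_z\big[\langle v,c-z\rangle-\eta V(c,z)\big]\le\eta\sum_lc_l\big(e^{-v_l/\eta}-1+v_l/\eta\big).$$
Since $e^t\le1+t+t^2$ for $|t|\le1$, part (b) follows.

For (c), let $t_l=E[v_l^2]/(\eta^2B)\le1$. By independence,
$$E\exp(-e_l/\eta)\le(1+t_l/B)^B\le1+2t_l.$$
Apply the Gibbs bound to $e$ and take expectations. ∎

### B. Proof of Lemma 2

*Duration.* A lap spends at most $4\nu m'b$ rounds collecting samples. The closed walk through the depth-first list has fewer than $2m'$ hops. Each level sends six vectors out and one partial sum back along its segments. The token carries at most $5\nu+1$ vectors. A lap therefore needs at most $26\nu m'$ transmissions. Made one at a time, each costs at most $1/\rho\le b$ rounds. Since $U\le2\nu^3\Lambda$, the bound on the duration follows.

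*Notation.* Let $u$ minimize $\psi$ on $X$, and put $y_s=y(a_s,\cdot)$. Write $g=E_\xi y$ and $h=E_\xi y^2$, with matching subscripts. Write $\|v\|_q^2=E_\xi|v(\xi)|_q^2$, and let $\operatorname{av}_I$ denote the average over $s\in I$. Define
$$L(p,q;y)=E_\xi\Big[\langle y,p\rangle-\phi^*(y,\xi)-\frac\mu2|y|_q^2\Big],\qquad F(a)=L(a;y(a,\cdot)).$$
The function $L$ is affine in $a=(p,q)$. Conjugacy and strong concavity give
$$\psi(p)-\frac\mu2\le F(a)\le\psi(p),\qquad L(a;y)\le F(a)-\frac\mu2\|y-y(a,\cdot)\|_q^2.\tag{8}$$
Finally, set
$$V_I=\operatorname{av}_IV(c_I,z_s),\qquad Y_I=\operatorname{av}_I\big(\|y_s-y_I\|_{c_I}^2+\|y_s-y_{I^+}\|_{z_s}^2\big),\qquad\Sigma=\sum_I(V_I+Y_I).$$
Sums over $I$ include all levels. By convexity, $V(c_I,c_{I^+})\le V_I$.

*Step 1: the two updates.* By the definition of $p_s$,
$$\Big(1+\sum_{I\ni s}\frac\tau{\ell_I}\Big)F(a_s)=L(z_s,z_s;y_s)+\sum_{I\ni s}\frac\tau{\ell_I}L(p_I,z_s;y_s).$$
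Fenchel's inequality and (8) give
$$\begin{aligned}
L(z_s,z_s;y_s)&\le\psi^*+\langle g_s,z_s-u\rangle,\\
L(p_I,z_s;y_s)&\le F(a_I)-\tfrac\mu2\|y_s-y_I\|_{c_I}^2-\tfrac{\chi\mu}2\langle h_s,z_s-c_I\rangle,\\
F(a_{I^+})=\operatorname{av}_IL(a_s;y_{I^+})&\le\operatorname{av}_I\big[F(a_s)-\tfrac\mu2\|y_s-y_{I^+}\|_{z_s}^2\big].
\end{aligned}$$
Sum over $s$ and use $\mu\tau/2=\kappa$. The terms $\tau[F(a_I)-F(a_{I^+})]$ telescope on each level, so
$$\begin{aligned}
\sum_s[F(a_s)-\psi^*]\le{}&\nu\tau\big(\psi(p_0)-\psi^*+\tfrac\mu2\big)-\kappa\sum_IY_I\\
&+\sum_s\langle g_s,z_s-u\rangle-\chi\kappa\sum_I\operatorname{av}_I\langle h_s,z_s-c_I\rangle.
\end{aligned}\tag{9}$$

The optimality of $z_s$ gives
$$\sum_{I\ni s}\langle\hat\zeta_I,z_s-u\rangle\le\sum_{I\ni s}\frac{\lambda_I}{\ell_I}\big[V(c_I,u)-V(z_s,u)-V(c_I,z_s)\big].$$
Because $\operatorname{av}_IV(z_s,u)\ge V(c_{I^+},u)$, this also telescopes:
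$$0\le2\nu\lambda\Lambda-\sum_I\lambda_IV_I-\sum_I\ell_I\langle\hat\zeta_I,c_{I^+}-u\rangle.\tag{10}$$

*Step 2: cancelling the linear terms.* Write $\hat\zeta_I=g_I-g_{I'}+\bar\gamma_I+e_I$, where $\bar\gamma_I=E_\xi\gamma_I$. The error $e_I$ is centered given the past, so $E\langle e_I,c_I-u\rangle=0$.

The level-0 block $\{s\}$ has anchor $a_{s-1}$. Hence $\sum_{I\ni s}(g_I-g_{I'})=g_{s-1}$. Shifting the index in the first sum below, and summing by parts in the second, gives
$$\sum_s\langle g_s-g_{s-1},z_s-u\rangle-\chi\kappa\sum_I\langle h_I,c_{I^+}-c_I\rangle\le\sum_I\ell_I\langle\bar\gamma_I,c_I-u\rangle+4+2\nu\kappa.$$
Here $4$ bounds $\langle g_S-g_{S-1},z_S-u\rangle$. Each level also has two boundary terms of the form $\chi\kappa\langle h,c-u\rangle$, each of size at most $\kappa$.

Adding (9) and (10) now yields
$$\begin{aligned}
E\sum_s[F(a_s)-\psi^*]\le{}&\frac S4\big(\psi(p_0)-\psi^*+\tfrac\mu2\big)+2\nu\lambda\Lambda+4+2\nu\kappa\\
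&+E\sum_I(\mathcal R_I-\lambda_IV_I-\kappa Y_I),
\end{aligned}\tag{11}$$
where
$$\mathcal R_I=\ell_I\langle\bar\gamma_I,c_I-c_{I^+}\rangle+\chi\kappa\operatorname{av}_I\langle h_s-h_I,c_I-z_s\rangle+\ell_I\langle e_I,c_I-c_{I^+}\rangle.$$

*Step 3: comparing anchors.* The squared local norm is affine in its weight. Lemma 1(a) therefore gives
$$\|y_{I^+}-y_I\|_{c_{I^+}}^2=\operatorname{av}_I\|y_{I^+}-y_I\|_{z_s}^2\le4Y_I+16V_I.$$
For $I$ below level $J$ and $s\in I$, changing the weight to $z_s$ and back gives
$$\|y_I-y_{I'}\|_{c_I}^2\le8\|y_s-y_I\|_{c_I}^2+40V(c_I,z_s)+8\|y_s-y_{I'}\|_{c_{I'}}^2+32V(c_{I'},z_s).$$
Sum the first inequality over blocks. Divide the second by $\ell_{I'}$ and sum over $s\in I$ and over blocks. This gives
$$\sum_I\|y_I-y_{I^-}\|_{c_I}^2\le16\Sigma,\qquad\sum_{I\text{ below level }J}\frac{\ell_I}{\ell_{I'}}\|y_I-y_{I'}\|_{c_I}^2\le72\Sigma.\tag{12}$$

*Step 4: absorbing the remainders.* Coordinatewise,
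$$|\ell_I\gamma_I|\le3\kappa|y_I-y_{I^-}|,\qquad\chi|h_s-h_I|\le2E_\xi|y_s-y_I|.$$
By Lemma 1(b) with $\eta=\lambda/4$, the first two terms of $\mathcal R_I$ total at most
$$\frac\lambda2V_I+\frac{\kappa^2}\lambda\big(36\|y_I-y_{I^-}\|_{c_I}^2+16Y_I\big).$$

The rounding error has Euclidean norm at most $1/T$, and $\ell_I\le\kappa\sqrt{B_I}$ by (5). Thus $\ell_Ie_I$ is a mean of centered vectors of dual norm at most $18\kappa\sqrt{B_I}$. Apply Lemma 1(c) conditionally on the past, with $\eta=\lambda_I/4$. In expectation, the third term of $\mathcal R_I$ is at most
$$\frac{\lambda_I}4V_I+\frac8{\lambda_IB_I}\Big(2\ell_I^2\|y_I-y_{I'}\|_{c_I}^2+18\kappa^2\|y_I-y_{I^-}\|_{c_I}^2+\frac{\ell_I^2}{T^2}\Big).$$
At level $J$, the first term in parentheses contributes at most $\kappa/\nu^2$ per block. There are at most $3S\le3T$ blocks, so rounding contributes at most $\kappa$ in total. Using (5) and (12),
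$$E\sum_I\mathcal R_I\le\frac34E\sum_I\lambda_IV_I+(180\cdot16+16+16\cdot72)\frac{\kappa^2}\lambda E\Sigma+\frac{U\kappa}{\nu^2}+\kappa.$$
The numerical factor is $4048<2^{12}$, and $\lambda_I/4\ge\kappa$. Hence the last line of (11) is at most $U\kappa/\nu^2+\kappa$.

Finally, $\psi(\bar p)\le S^{-1}\sum_sF(a_s)+\mu/2$ and $\mu=8\nu\kappa/S$. Dividing (11) by $S$ leaves an additive error of at most
$$C\nu\Lambda\kappa/S\le C/(\nu^2m'\sqrt b).\qquad∎$$

### C. Proof of Theorem 1 and Corollary 1

Let $m_0\le m$ be the largest power of two with $\rho T\ge C_1\Lambda m_0\log^4(2m)$, where $C_1$ is a large constant. If there is none, then $m_-=O(1)$, and local stochastic mirror descent with rounded subgradients suffices. Otherwise $m_0\ge cm_-$.

Choose a maximal family of disjoint connected groups of $m_0$ nodes. Each remaining component has fewer than $m_0$ nodes, so every node is within distance $m_0$ of a group. Each group runs stages $i=0,\dots,\log_2m_0$, with time budgets $T_i=2^iT/(4m_0)$. The budgets total at most $T/2$.

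In stage $0$, the first node runs stochastic mirror descent. Its expected error is $\epsilon_0\le C\sqrt{\Lambda/T_0}$.

Stage $i\ge1$ is an epoch on the first $2^i$ nodes in depth-first order, started from the previous output. It uses
$$b=\big\lfloor T_i/(60(i+2)^4\Lambda2^i)\big\rfloor,$$
which is at least $1/\rho$ by the choice of $C_1$. Lemma 2 gives
$$\epsilon_i\le\epsilon_{i-1}/4+C2^{-i}\sqrt{\Lambda/T_0}.$$
By induction, $\epsilon_i\le2C\,2^{-i}\sqrt{\Lambda/T_0}$. The final error is therefore $O(\sqrt{\Lambda/(m_0T)})$.

Flooding delivers a group's output to every node within $2m_0\le\rho T/2$ communication rounds. The entries of (6) are at most $4+\sqrt T$ in magnitude, which gives the digest size.

Under the condition of Corollary 1, $m_0\ge cm$. Use a single group, and relay its output along a spanning tree with fewer than $m\le\rho T/2$ successive transmissions. ∎

### D. Proof of Lemma 3

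Fix the types and the scheme's randomness. Given $\Theta$, the censored samples are independent. The law of each depends on $\Theta$ only through what the node's state reveals just after that sample. What is revealed only grows along any path of information flow. This proves the first claim.

Now fix a state $(r,A)$, the values it reveals, and a digest map $f$. Order the planted entries of one sample by codeword index and then by position. The censored entries come last. We remove them one at a time, starting from the end.

Consider the entry being removed. Condition also on the addresses and values of all earlier planted entries. We claim that its address $\mathsf a$ has no atom larger than $1/K$, and that its value $Z$ is uniform and independent of $\mathsf a$. There are three cases.

- In the Euclidean case, its two cells lie outside $A$. By parity, they occur in no other planted entry.
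- In the entropic case, if the entry belongs to $\theta_r$, its two cells are independent and uniform because $|A|+2\le d+1$.
- If the entry belongs to $\theta_{r'}$ with $r'>r$, its address contains $\theta_{r'-1}$. At most $d+1$ cells of that codeword have been fixed, leaving at least $K$ equally likely values. The address involves at most one cell of $\theta_{r'}$, so $Z$ remains uniform.

Let $\pi$ be the table with only the earlier entries planted. It is conditionally independent of $(\mathsf a,Z)$, and its entries at the possible addresses are independent and uniform.

With the entry planted, the triple (address, value, digest) has the law of $(\mathsf a,\pi(\mathsf a),f(\pi))$. Without it, the triple has the law of $(\mathsf a,Z,f(\pi))$. The K-L divergence between these laws is
$$\sum_a\Pr(\mathsf a=a)\,I\big(f(\pi);\pi(a)\big)\le\frac{I(f(\pi);\pi)}K\le\frac{D\log2}K.$$
In both experiments, $\Theta$ has the same conditional law given the triple. By Pinsker's inequality, censoring the whole sample changes the law of $(\Theta,\text{digest})$ by at most $kH\sqrt{D/K}$.

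Finally, censor the $mT$ samples one by one in time order. When a sample is reached, all earlier ones are censored. By the first claim, its digest map is independent of $\Theta$ given what the state reveals. The preceding bound therefore applies on average over that map. Later digests are generated by the same rules in both experiments, so they cannot increase the distance. Summing over samples proves the lemma. ∎

### E. Proof of Lemma 4

Consider an interval that starts in the common state $(r,A)$. Let $Z_w$ be the largest $t$ such that some node receives $t$ samples whose types contain, in order, the next $t$ cells of chain $w$ after $A$. Define $Z'_w$ in the same way, starting from the empty set.

A type contains a given cell with probability at most $1/(e\Delta)$. A union bound gives $\Pr(Z_w\ge t)\le me^{-t}$, and the same holds for $Z'_w$. Both variables therefore have mean at most $\min\{H,2+\log m\}$.

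A node adds at most one cell per sample. Since $\Delta<d$, it jumps at most once inside the interval. The progress over the interval, including the final merge, is thus at most $\sum_w(Z_w+Z'_w)$. Sum over the at most $2\bar R$ intervals. ∎

### F. Proof of Theorem 2: Euclidean Setup

In both setups, take a prime $K$ between $(mnDT)^{10}$ and twice that number. Our choices will satisfy $k,N\le n$, so the error in Lemma 3 is at most $n^{-3}$.

Here, set
$$\bar R=\lfloor\rho T\rfloor+1,\qquad W=2\Delta,\qquad H=16\bar R\lceil2+\log m\rceil,\qquad\alpha=N^{-1/2}.$$
Choose unit vectors $u_i\in\mathbb R^{n_0}$, $i\in\mathbb F_K$, such that
$$|\langle u_i,u_{i'}\rangle|\le\frac1{8H}\quad(i\ne i'),\qquad\Big\|\frac1K\sum_iu_i\Big\|\le\frac\alpha4.$$
Normalized random sign vectors have these properties with positive probability when $n_0=\lceil CH^2\log K\rceil$. The dimension assumption gives $Nn_0\le n$, so we may assign each cell a block $x_{w,j}\in\mathbb R^{n_0}$.

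*The losses.* There is only one vertex, which we omit from the notation. Define $\phi=H^{-1/2}\sum_{j\in\mathcal J}\phi_j$, where
$$\phi_1=\big(\alpha-\langle u_{\pi(1,0)},x_{w,1}\rangle\big)_+$$
and, for $j\ge2$,
$$\phi_j=\max_i\Big(\langle u_i,x_{w,j-1}\rangle-\langle u_{\pi(j,i)},x_{w,j}\rangle-\frac\alpha{4H}\Big)_+.$$
The $H/2$ summands are convex and $\sqrt2$-Lipschitz, and they involve disjoint blocks. Hence $\phi$ is convex and $1$-Lipschitz.

Every loss vanishes at the unit vector with blocks $\alpha u_{\theta_1(w,j)}$, so $\psi^*=0$. Keeping only the planted entries and telescoping along each chain gives
$$\psi(x)\ge\frac1{2W\sqrt H}\sum_w\Big(\frac{3\alpha}4-\langle u_{\theta_1(w,H)},x_{w,H}\rangle\Big)_+.\tag{13}$$

*The error.* By Lemma 4, $E[\Pi]\le d/2$. With probability at least $1/2$, therefore, $\Pi<d$ and at least $W/2$ chains are unfinished.

In the censored process, the last cell of an unfinished chain is uniform and independent of the output. By Jensen's inequality, its term in (13) has mean at least $\alpha/2$. The expected error in the censored process is thus at least $1/(16H\sqrt W)$.

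The error lies in $[0,2]$, so removing the censoring costs at most $2n^{-3}$. Finally,
$$H\sqrt W\le C\log(2m)\sqrt{\bar RT}\le C\sqrt{Tm_+}.$$
The bound holds on average over $\Theta$, and hence for some $\Theta$. ∎

### G. Proof of Theorem 2: Entropic Setup

*Parameters.* Let $\beta=2^{15}$, and let $k$ be the largest integer with $(4e^\beta)^k\le\sqrt n$. Put $R_0=\lfloor(k-1)/160\rfloor$. For large $C_0$, we have $c\Lambda\le R_0\le\Lambda$.

- If $\lfloor\rho T\rfloor<R_0$, take $\bar R=R_0$ and $H=1$.
- Otherwise, take $\bar R=\lfloor\rho T\rfloor+1$ and $H=\lceil(2+\log m)\bar R/R_0\rceil$.

Set $W=\lceil4\beta\Delta/H\rceil$ and $\alpha=\sqrt{\beta/N}\le1/2$. Distinct codewords agree in at most $N/8$ cells. In both cases Lemma 4 gives $E[\Pi]\le4NR_0$, so
$$\Pr\big(\Pi<(k-1)d\big)\ge3/4.\tag{14}$$

*The losses.* Let $\omega$ be an array of signs $\omega_{v,w,j,i}$, indexed by vertices, cells, and $i\in\mathbb F_K$. By convention, $\omega_{v,w,0,0}=\alpha$. For a codeword $\theta$, put
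$$\bar\omega(v,\theta)=\frac1N\sum_{w,j}\omega_{v,w,j,\theta(w,j)}.$$
Let $\sigma$ be the continuous ramp that equals $0$ below $\alpha/4$, equals $1$ above $\alpha/2$, and is linear in between.

For any $\Theta'\in\mathcal C^k$, with vertices $v'_r$, define
$$\sigma_r=\sigma\big(\bar\omega(v'_r,\theta'_r)\big),\qquad\varepsilon_r=(1-\sigma_r)\prod_{r'<r}\sigma_{r'}.$$
The weights $\varepsilon_r$ are nonnegative and sum to $1-\prod_r\sigma_r$. For a sample of type $(w,\{j\})$, let $i_r=\theta'_r(w,j-1)$ and
$$G_{\Theta',\xi}(\omega)=\frac12\sum_{r=1}^k\varepsilon_r\big(\omega_{v'_r,w,j-1,i_r}-\omega_{v'_r,w,j,\pi(v'_r,j,i_r)}\big).\tag{15}$$

Draw $n$ independent uniform arrays $\omega^1,\dots,\omega^n$, independently of $\Theta$, and make them public. The loss is
$$\phi(x,\xi)=\max_{\Theta'}\Big(\sum_lx_lG_{\Theta',\xi}(\omega^l)\Big)_+.$$
It is convex. Since $|G|\le1$, it is $1$-Lipschitz in $\ell_1$.

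*Step 1: the output has a large value.* Bound $\phi$ from below by $(H-j+1)/H$ times its linear piece for $\Theta'=\Theta$. Average over types, using (7) and the identity
$$\sum_{j=1}^H(H-j+1)(t_{j-1}-t_j)=Ht_0-\sum_{j=1}^Ht_j.$$
Since $\varepsilon_r>0$ implies $\bar\omega(v_r,\theta_r)<\alpha/2$, every $x\in X$ satisfies
$$\begin{aligned}
\psi(x)&\ge\frac1{2H}\sum_lx_l\sum_r\varepsilon_r(\omega^l)\big(\alpha-\bar\omega^l(v_r,\theta_r)\big)\\
&\ge\frac\alpha{4H}\Big(1-\sum_lx_l\,\sigma\big(\bar\omega^l(v_k,\theta_k)\big)\Big).
\end{aligned}\tag{16}$$

Consider the censored process on the event (14). Given the arrays, the types, and $v_k$, the output is independent of $\theta_k$.

Over a uniform $\theta_k$, the variable $\bar\omega^l(v_k,\theta_k)$ has variance at most $1/N$, by pairwise independence of the cells. Its mean is an average of $NK$ independent signs. By Chebyshev's inequality, all $n$ of these means are at most $\alpha/8$, except with probability $64n/(\beta K)\le0.01$. When they are, the last sum in (16) has conditional mean at most $64/\beta$. It then exceeds $1/2$ with probability at most $0.01$.

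Combining this with (14) and Lemma 3, the real output satisfies
$$\Pr\big(\psi(x_i)\ge\alpha/(8H)\big)\ge0.72.\tag{17}$$

*Step 2: a good distribution of arrays.* Fix $\Theta$, and call the coordinates $(v_r,w,j,\theta_r(w,j))$ *marked*. Let $Q_0$ be the product law with mean $\alpha$ on marked coordinates and mean zero elsewhere. Define
$$Q\ \propto\ Q_0\prod_{r=1}^k\sigma\big(\bar\omega(v_r,\theta_r)-\alpha/4\big).$$
By Chebyshev's inequality, each factor has $Q_0$-mean at least $1-16/\beta\ge1/2$. Under $Q$, different vertices are independent, and the density with respect to $Q_0$ at any one vertex is at most $2$. We claim that, for every $\Theta'$ and every sample satisfying (7),
$$E_Q[G_{\Theta',\xi}]\le\frac\alpha{100}\mathbf 1_{\{j=1\}}.\tag{18}$$

Let $\iota,\iota'$ be the two coordinates in term $r$ of (15). Independence across vertices gives
$$E_Q[G_{\Theta',\xi}]=\frac12\sum_rt_r\prod_{r'<r}E_Q[\sigma_{r'}],\qquad t_r=E_Q\big[(1-\sigma_r)(\omega_\iota-\omega_{\iota'})\big].$$

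Suppose first that $j\ge2$. The coordinate $\iota$ occurs in $\bar\omega(v'_r,\theta'_r)$. By (7), if $\iota$ is marked, then so is $\iota'$. Changing $(\omega_\iota,\omega_{\iota'})$ from $(1,-1)$ to $(-1,1)$ therefore decreases neither $1-\sigma_r$ nor the sum of the marked coordinates at this vertex. The probability $Q(\omega)$ is nondecreasing in that sum. Hence $t_r\le0$.

Now suppose that $j=1$, so that $\omega_\iota=\alpha$. Write $t_r=E_{Q_0}[f\cdot(\alpha-\omega_{\iota'})]$, where $f$ is $1-\sigma_r$ times the density at $v'_r$. That density is nondecreasing in each coordinate, and $\sigma$ has slope at most $4/\alpha$. Changing $\omega_{\iota'}$ from $1$ to $-1$ thus increases $f$ by at most $16/(\alpha N)=16\alpha/\beta$. Conditioning on the other coordinates gives
$$t_r\le\big(\alpha-E_{Q_0}[\omega_{\iota'}]\big)E_{Q_0}[f]+8\alpha/\beta.$$
At a true vertex $\iota'$ is marked, so $t_r\le8\alpha/\beta$. At any other vertex, $t_r\le2\alpha$.

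Let $r_0$ be the first index with $\theta'_{r_0}\ne\theta_{r_0}$, or $k+1$ if there is none. For $r<r_0$, we have $\sigma_r=1$ almost surely under $Q$, so $t_r=0$. For $r\ge r_0$, the $Q_0$-mean of $\bar\omega(v'_r,\theta'_r)$ is at most $\alpha/8$. Chebyshev's inequality then gives $E_Q[\sigma_r]\le128/\beta$. Since $v'_{r_0}$ is a true vertex,
$$E_Q[G_{\Theta',\xi}]\le\frac12\Big(\frac{8\alpha}\beta+2\alpha\sum_{i\ge1}\Big(\frac{128}\beta\Big)^i\Big)\le\frac{260\alpha}\beta<\frac\alpha{100}.$$
This proves (18).

*Step 3: a good point in the simplex.* There are at most $NK^{k(N+1)}$ functions of the form (15). Put
$$n_1=\lceil C(H/\alpha)^2kN\log K\rceil.$$
The dimension assumption gives $n_1\le n^{1/5}$. By Hoeffding's inequality, $n_1$ independent draws from $Q$ reproduce the means of all these functions to within $\alpha/(100H)$, with probability at least $0.99$. If such draws occur among the $n$ arrays, then by (18) the uniform vector on them has value at most $\alpha/(50H)$.

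Form $n_1$ disjoint groups of $\lfloor n/n_1\rfloor$ arrays. In each group, replace one uniformly chosen array by a draw from $Q$. The density of $Q$ with respect to the uniform law has second moment at most
$$4^k(1+\alpha^2)^{kN}\le(4e^\beta)^k\le\sqrt n.$$
Each modified group therefore has $\chi^2$-divergence at most $\sqrt n/\lfloor n/n_1\rfloor$ from the unmodified one. The total K-L divergence is at most $2n_1^2/\sqrt n$, so the total variation distance is at most $0.01$. For the unmodified arrays, it follows that
$$\Pr\big(\psi^*\le\alpha/(50H)\big)\ge0.98.\tag{19}$$

*Step 4: the gap.* By (17) and (19), the error is at least $\alpha/(10H)$ with probability at least $0.7$. Some choice of $\Theta$ and of the arrays therefore has expected error at least $c/(H\sqrt{\Delta+H})$.

In the first case, $H=1$ and $\bar R\le\Lambda\le T$. The bound is then $c\sqrt{\Lambda/T}$, which also proves the last assertion of the theorem.

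In the second case, $H\le C\rho T\log(2m)/\Lambda$ and $\bar RH\le C\Lambda m_+^2\le CT$. Hence $\Delta+H\le CT/\bar R$, and the error is at least
$$\frac{c\,\Lambda}{T\sqrt\rho\,\log(2m)}\ge c\sqrt{\frac\Lambda{Tm_+}}.\qquad∎$$

### H. Proof of Corollary 2

The upper bound follows from Theorem 1, because $m_-\ge m_{\rm eff}/\log^4(2m)$.

If $m_+\le m$, Theorem 2 applies. Otherwise, the centralized lower bound stated after (2) applies. In either case, the error is at least $c\sqrt{\Lambda/(T\min\{m,m_+\})}$, and $\min\{m,m_+\}\le m_{\rm eff}\log^2(2m)$. Order-optimum convergence forces $m_+=\Omega(m)$, which is the stated condition on $\rho$. ∎
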